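\documentclass[10pt]{article}
\usepackage{amssymb, amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{remark}[theorem]{\bf Remark}
\newtheorem{lemma}[theorem]{\bf Lemma}

\newcommand{\mat}[1]{\left[\begin{matrix} #1 \end{matrix}\right]}
\newcommand{\np}[1]{\| #1 \|_{(p)}}
\newcommand{\vone}{\vskip 2ex}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\eproof}{$\blacksquare$\vskip 2ex}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Q{{\mathbb Q}}
\def\K{{\mathbb K}}
\def\J{{\mathbb J}}
\def\L{{\mathbb L}}
\def\S{{\mathbb S}}
\def\kk{\mathsf{k}}
\def\cG{\mathcal{G}}
\def\cM{\mathcal{M}}
\def\tr{\mathrm{Tr}}
\def\diag{\mathrm{diag}}
\def\rank{\mathrm{rank}}
\def\ep{\epsilon}
\def\lam{\lambda}
\def\sym{\mathsf{sym}}
\def\sksym{\mathsf{skew\mbox{-}sym}}
\def\herm{\mathsf{Herm}}
\def\skherm{\mathsf{skew\mbox{-}Herm}}

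\begin{document}

\title{\sc Degree bounds for the structured inverse least-squares problem in Schatten norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small \noindent{\bf Abstract.} Let $\S$ be the Jordan or Lie algebra of a unitary orthosymmetric scalar product on $\R^n$ or $\C^n$, and let $X$ have rank at most $r\le n$. Adhikari and Alam gave formulas for the solutions of $\min_{A\in\S}\|AX-B\|_F$ of smallest Frobenius norm and of smallest spectral norm. We determine how far such formulas extend to the other Schatten $p$-norms, $1\le p<\infty$, $p\ne2$. A formula may use finitely many arithmetic operations, comparisons and roots of polynomials of degree at most $d$, and hence eigenvalue and singular value decompositions of size $d$. For the two known cases $d=\max(r,2)$ suffices. For each rational $p\neq 2$, including the nuclear norm, we show that the least possible $d$ is $2^{\Theta(r^2)}$ as $r\to\infty$. This holds both for an optimal solution and for its norm, and the lower bound is independent of $p$. For irrational $p$ and $r\ge4$, no $d$ suffices.}

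\vone\noindent{\bf Keywords.} Structured inverse least-squares, Jordan and Lie algebras, Schatten norms, norm preserving dilations, Galois groups.

\vone\noindent{\bf AMS subject classification (2020):} 15A24, 15A60, 15A83, 12F10, 14N10.

\section{Introduction}

Let $\K$ be $\R$ or $\C$, and let $\S\subset\K^{n\times n}$ be the Jordan algebra or the Lie algebra of a unitary orthosymmetric scalar product. The symmetric, skew-symmetric, Hermitian, persymmetric and Hamiltonian matrices are examples. For $X,B\in\K^{n\times\ell}$, the {\em structured mapping problem} asks for $A\in\S$ with $AX=B$, see \cite{AAmap,MMT}. The {\em structured inverse least-squares problem} (SILSP) asks for $A\in\S$ minimizing $\|AX-B\|_F$. When $X$ does not have full row rank, there are in general many minimizers, and one looks for the smallest.

Without structure the choice of norm plays no role, since $BX^\dagger$ is a smallest minimizer for every unitarily invariant norm. With structure the answer depends on the norm. Adhikari and Alam \cite{AA} found it for the Frobenius norm and, by the dilation theorem of Davis, Kahan and Weinberger \cite{DKW} (see also Parrott \cite{Par}), for the spectral norm. These are the Schatten norms $\np{\cdot}$ with $p=2$ and $p=\infty$. We consider the whole family.

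\vone
\noindent{\sc Problem-I.} {\bf (SILSP for the Schatten $p$-norm)} Let $1\le p\le\infty$ and $X,B\in\K^{n\times\ell}$. Put
\begin{eqnarray*}
\rho^{\S}(X,B)&:=&\min\{\|AX-B\|_F: A\in\S\},\\
\sigma_p^{\S}(X,B)&:=&\min\{\np{A}: A\in\S,\ \|AX-B\|_F=\rho^{\S}(X,B)\}.
\end{eqnarray*}
Find a formula for the {\em optimal norm} $\sigma_p^{\S}(X,B)$, or for an {\em optimal solution} $A_o$ attaining it.
\vone

A formula of {\em order} $d$ may use any finite number of arithmetic operations, comparisons and roots of polynomials of degree at most $d$, see Definition~\ref{def:formula}. This covers the closed-form solutions of matrix analysis that are built from pseudo-inverses, square roots, and eigenvalue and singular value decompositions of matrices of size at most $d$. If $\rank(X)\le r$ and $r\ge2$, the formulas of \cite{AA} have order $r$.

Problem-I is related to the generalized matrix nearness problem $\min_Z\|A-BZC\|$. Li and Lim \cite{LL} solved several constrained versions of that problem in closed form for the Frobenius norm. Wang, Li and Lim \cite{WLL} found further closed forms, showed that Mirsky's theorem has no analogue in this setting, and gave a convergent iteration for all Schatten norms. These results do not exclude a separate formula for each $p$, and we know of no published lower bound on the order of a formula for Problem-I. The use of Galois theory to exclude exact algorithms in optimization is due to Bajaj \cite{Baj}, and the model with roots of bounded degree was used by Bannister, Devanny, Eppstein and Goodrich \cite{BDEG} for graph drawing. Nie, Ranestad and Sturmfels \cite{NRS} studied the algebraic degree of semidefinite programs with generic data. Results for generic constraints do not apply here: the case $p=\infty$ of Problem-I is a semidefinite program, and it has a formula of order $r$.

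We prove that for $1\le p<\infty$, $p\ne2$, every formula for the optimal norm or for an optimal solution that is valid for $\rank(X)\le r$ has order
$$d\ \ge\ 2^{m^2/4}\qquad\mbox{whenever } m\ge2 \mbox{ and } 120m+80\le r\le n .$$
For rational $p$ there is a formula of order $2^{c_pr^2}$, so the exponent $r^2$ is sharp. For irrational $p$ and $r\geq 4$ there is no formula of any order. Thus the two norms treated in \cite{AA} are the only Schatten norms that admit formulas of order polynomial in $r$, or even of order $2^{o(r^2)}$. The lower bounds already hold for the structured mapping problem.

The proof continues the optimality condition to complex data and then takes two limits. The first limit turns it, for every finite $p\ne2$, into the same equation $Y^2+RYR=C$. The second turns this equation into the problem of finding a common isotropic subspace of four quadratic forms. For the last problem we use theorems of Debarre and Manivel \cite{DM} and of Hashimoto and Kadets \cite{HK}.

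\vone\noindent{\bf Notation.} We write $A^T$, $A^H$, $\bar A$ and $A^\dagger$ for the transpose, conjugate transpose, conjugate and pseudo-inverse of $A$. The norm $\np{A}$ is the $\ell_p$-norm of the vector of singular values. Symmetric always means $A^T=A$, also for complex matrices. For a field $F$, the field generated by $F$ and the entries of $A,B,\ldots$ is $F(A,B,\ldots)$. A list of matrices is {\em generic over} $F$ if all their entries are algebraically independent over $F$, where for a symmetric matrix only the entries on and above the diagonal are counted. All fields have characteristic zero. Since $\C$ has uncountable transcendence degree, generic complex matrices exist over every countable subfield of $\C$.

\section{Structured matrices and formulas}

We use the setting of \cite{AA,MMT}. Let $*=T$ for a bilinear form, and let $*=H$ and $\K=\C$ for a sesquilinear form. Let $M\in\K^{n\times n}$ be unitary with $M^*=\pm M$. The scalar product $y^*Mx$ has the Jordan and Lie algebras
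$$\J:=\{A: M^{-1}A^*M=A\},\qquad \L:=\{A: M^{-1}A^*M=-A\}.$$
Throughout, $\S\in\{\J,\L\}$. Then $M\S$ is one of the classes $\sym$, $\sksym$, $\herm$, $\skherm$ of symmetric, skew-symmetric, Hermitian and skew-Hermitian matrices. We put
$$\theta:=2\ \mbox{ if } M\S=\sksym,\qquad \theta:=1\ \mbox{ otherwise.}$$

An element $z$ of an extension of a field $F$ is {\bf $d$-solvable} over $F$ if there is a tower of fields $F=F_0\subset F_1\subset\cdots\subset F_s$ with $z\in F_s$ and $[F_{j+1}:F_j]\le d$ for all $j$. A matrix is $d$-solvable if its entries are. Taking composita shows that finitely many $d$-solvable elements lie in a common tower, and that $d$-solvability persists when $F$ is enlarged. It is also preserved by isomorphisms of fields.

\begin{definition}\label{def:formula}
Fix $\S$, $p$ and $r\le n$. The optimal norm (resp., an optimal solution) has a {\bf formula of order $d$ in rank $r$} if there is a countable field $\kk\subset\C$ with the following property. For all $\ell$ and all $X,B\in\K^{n\times \ell}$ with $\rank(X)\le r$, the number $\sigma_p^\S(X,B)$ (resp., at least one optimal solution) is $d$-solvable over $\kk(X,B,\bar X,\bar B)$.
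\end{definition}

Consider an exact algorithm that uses countably many constants, arithmetic, conjugation, branching on comparisons, and roots of polynomials of degree at most $d$. If it stops on every input, then it gives a formula of order $d$. There is no restriction on the number of steps. Transcendental functions are not allowed.

The following two facts are standard.

\begin{lemma}\label{lem:field}
{\rm (a)} Let $E/F$ be a finite Galois extension with group $\cG$, and let $z$ be a matrix over $E$. Then $z$ is $d$-solvable over $F$ if and only if there are subgroups $\cG=\cG_0\supset\cdots\supset\cG_s$ such that $[\cG_j:\cG_{j+1}]\le d$ and $\cG_s$ fixes $z$.

{\rm (b)} Let $F\subset\C$ be a field. If a power series $y\in\C[[\ep]]$ is $d$-solvable over $F(\ep)$, then $y(0)$ is $d$-solvable over $F$.
\end{lemma}

\pf (a) Given the subgroups, take their fixed fields. Given a tower, let $\cG_j$ be $\mathrm{Gal}(EF_j/F_j)$, viewed in $\cG$ by restriction. Then $|\cG_j|\le[EF_{j+1}:F_j]\le d\,|\cG_{j+1}|$.

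(b) Place the tower in the algebraically closed field of Puiseux series over $\C$. For a subfield $K$, let $K^\circ\subset\C$ be the field of constant terms of those elements of $K$ that have no negative powers of $\ep$. Then $F(\ep)^\circ=F$. Moreover $[K_2^\circ:K_1^\circ]\le[K_2:K_1]$ for $K_1\subset K_2$. Indeed, take a nontrivial $K_1$-linear relation between elements of $K_2$ without negative powers. Dividing by a coefficient of least order and putting $\ep=0$ gives a nontrivial $K_1^\circ$-linear relation between their constant terms. Now apply $K\mapsto K^\circ$ to the tower. \eproof

Let $m\ge2$ and $\nu:=3m+2$. Given symmetric $H_1,\ldots,H_4\in\C^{\nu\times\nu}$, consider the $m$-dimensional subspaces $\mathrm{Range}(V)$, $V\in\C^{\nu\times m}$, such that
\begin{equation}\label{fano}
V^TH_aV=0,\qquad a=1,\ldots,4 .
\end{equation}
These are $2m(m+1)$ equations on a Grassmannian of dimension $m(\nu-m)=2m(m+1)$. We need the following case of \cite[Theorems 2.1 and 4.3]{DM} and \cite[Theorem 1.1]{HK}.

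\begin{theorem}[Debarre--Manivel, Hashimoto--Kadets]\label{thm:fano}
Let $H_1,\ldots,H_4$ be generic over a field $\kk\subset\C$. Then (\ref{fano}) has finitely many solutions in the Grassmannian, and its Jacobian is nonsingular at each of them. Their number $N_m$ is the coefficient of $x_1^{3m+1}x_2^{3m}\cdots x_m^{2m+2}$ in
$$\prod_{i\le j}(x_i+x_j)^4\prod_{i<j}(x_i-x_j).$$
The Galois group of the solutions over $\kk(H_1,\ldots,H_4)$ contains the alternating group on $N_m$ letters.
\end{theorem}

In \cite{HK} the coefficients are indeterminates over an algebraically closed field. Passing to a smaller field of constants can only enlarge the group.

For generic $H_a$, every solution has $\det(V^TV)\ne0$. Indeed, the tuples $(H_1,\ldots,H_4,\mathrm{Range}(V))$ satisfying (\ref{fano}) form a vector bundle over the Grassmannian. This is an irreducible variety of the same dimension as the space of quadruples. The condition $\det(V^TV)=0$ defines a proper subvariety over $\Q$, whose projection therefore contains no generic quadruple.

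\begin{lemma}\label{lem:count}
We have $N_2=512$, and $N_m\ge2^{m^2/4}$ for all $m\ge2$.
\end{lemma}

\pf On the unit circle, $(x_i+x_j)^4=(x_ix_j)^2|x_i+x_j|^4$. The polynomial in Theorem~\ref{thm:fano} is antisymmetric, so extracting the coefficient by integration gives
$$N_m=\frac{16^m}{m!}\int\prod_{i<j}|x_i+x_j|^4\,|x_i-x_j|^2\,dx ,$$
where $dx$ is the uniform probability measure on the torus. For $m=2$ this is $512$.

Let $x_1,\ldots,x_m$ be independent points of the circle with density $1+\mathrm{Re}\,x\le2$. Then $\mathbb E\,x_i=1/2$ and $\mathbb E\,x_i^k=0$ for $k\ge2$. The Fourier series of $\log|1\pm x|$ gives $\mathbb E\log|x_i\pm x_j|=\pm1/4$ for $i\ne j$. By Jensen's inequality,
$$N_m\ge\frac{16^m}{m!}\,2^{-m}\exp\left(\binom m2\Big(1-\frac12\Big)\right)\ge\left(\frac{8e^{(m-1)/4}}{m}\right)^m .$$
Finally, $8e^{(m-1)/4}2^{-m/4}\ge6e^{0.07m}\ge0.42\,e\,m\ge m$. \eproof

\section{Structured inverse least-squares problem for Schatten norms}

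Since $M$ is unitary, $A$ is an optimal solution for $(\S,X,B)$ if and only if $MA$ is an optimal solution for $(M\S,X,MB)$. We begin with the upper bounds. The cases $p=2$ and $p=\infty$ are those of \cite{AA}.

\begin{theorem}\label{thm:upper}
Let $\S\in\{\J,\L\}$ and $2\le r\le n$. The optimal norm and an optimal solution have formulas in rank $r$ of order
$$d=\left\{\begin{array}{ll}2,&\mbox{if } p=2,\\ r,&\mbox{if } p=\infty,\\ 2^{c_pr^2},&\mbox{if $p\ge1$ is rational,}\end{array}\right.$$
where $c_p$ depends only on $p$. One can take $\kk=\Q(i,M,\bar M)$.
\end{theorem}

\pf For $p=2$ we seek the minimum norm solution of a real linear least-squares problem. It is rational in the data, and its norm needs one square root.

For the other cases we may assume that $\S=\{A:A^*=\pm A\}$. Let $X=U\Sigma V^H$ be an SVD, with $U=[U_1\ U_2]$ and trimmed form $X=U_1\Sigma_1V_1^H$, where $\Sigma_1=\diag(s_1,s_2,\ldots)$. By the proof of \cite[Theorem 3.2]{AA}, the least-squares solutions are given by
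$$U^*AU=\mat{A_{11}&\pm A_{21}^*\\ A_{21}&A_{22}},\qquad A_{22}^*=\pm A_{22}\ \mbox{ arbitrary}.$$
Here $A_{21}=U_2^*BV_1\Sigma_1^{-1}$ and $(A_{11})_{ij}=(G\pm G^*)_{ij}/(s_i^2+s_j^2)$, with $G=U_1^*BV_1\Sigma_1$. The SVD can be chosen so that all these matrices and their conjugates are $r$-solvable.

For $p=\infty$ the optimal norm is the spectral norm $\mu$ of the first block column, and it is attained at $A_{22}=\mp A_{21}(\mu^2I-A_{11}^HA_{11})^\dagger A_{11}^HA_{21}^*$, see \cite{DKW,AA}. Both are $r$-solvable.

Let $p=u/v$ with positive integers $u,v$. By Gram--Schmidt we choose $U_2$ so that $A_{21}$ has at most $r$ nonzero rows. Replacing by zero the rows and columns of $A_{22}$ that correspond to the zero rows of $A_{21}$ does not increase the norm. So it remains to minimize $\np{A}$ over a real affine space of matrices of size at most $2r$, with $r$-solvable data. Introduce a Hermitian unknown $Y$ with $Y^{4v}=A^HA$. Then $\np{A}^p=\tr\,Y^{2u}$, and we are minimizing a polynomial on a real algebraic set in $O(r^2)$ variables.

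Suppose that a polynomial attains its minimum on an algebraic subset of $\R^t$, and that all polynomials involved have degree at most $\delta$ and coefficients in $F\subset\R$. By quantifier elimination \cite[Theorem 14.16]{BPR}, the set of values is described by sign conditions on univariate polynomials over $F$ of degree $(2\delta)^{O(t)}$. The minimum is a boundary point of this set, so it has degree $(2\delta)^{O(t)}$ over $F$.

Apply this to $\tr\,Y^{2u}$ and take a $u$-th root to obtain the optimal norm. The set of minimizers is compact. Minimize the real coordinates of $A$ over it one after another, each time adding the equation that fixes the coordinate just found. This gives an optimal solution by a tower whose steps have degree at most $2^{c_pr^2}$. \eproof

For the lower bounds, the next lemma reduces all classes to the real symmetric one.

\begin{lemma}\label{lem:embed}
Let $1\le p<\infty$, $\theta n_0\le n$ and $X_0,B_0\in\R^{n_0\times\ell}$. Suppose that $AX_0=B_0$ has a unique real symmetric solution $A_0$ of smallest norm $\np{\cdot}$. Put $\Theta:=1$ if $M\S\in\{\sym,\herm\}$, $\Theta:=i$ if $M\S=\skherm$, and $\Theta:=\mat{0&1\\-1&0}$ if $M\S=\sksym$. Define matrices with $n$ rows by
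$$X:=\mat{I_\theta\otimes X_0\\0},\qquad B:=M^{-1}\mat{\Theta\otimes B_0\\0}.$$
Then $\rho^\S(X,B)=0$ and $\sigma_p^\S(X,B)=\theta^{1/p}\np{A_0}$. For every optimal solution $A_o$, the entries of $A_0$ lie in $\Q(i,M,\bar M,A_o,\bar A_o)$.
\end{lemma}

\pf The matrix $M^{-1}\diag(\Theta\otimes A_0,0)$ lies in $\S$, maps $X$ to $B$, and has norm $\theta^{1/p}\np{A_0}$. Conversely, let $A\in\S$ satisfy $AX=B$, and let $G$ be the leading principal block of $MA$ of size $\theta n_0$. If $\theta=1$, let $A'$ be the entrywise real part of $\Theta^{-1}G$. If $\theta=2$, write $\mathrm{Re}\,G=\mat{G_{11}&G_{12}\\-G_{12}^T&G_{22}}$. Then $G_{12}X_0=G_{12}^TX_0=B_0$, and we put $A':=(G_{12}+G_{12}^T)/2$.

In both cases $A'$ is real symmetric and $A'X_0=B_0$. The norm does not increase when we pass to a submatrix, to the real part, or to the off-diagonal part of a $2\times2$ block matrix. Hence $\theta^{1/p}\np{A'}\le\np{A}$. This gives the optimal norm, and shows that $A'=A_0$ when $A$ is optimal. \eproof

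We now describe the hard instances. For the rest of the paper $1\le p<\infty$, and
$$f(\lam):=\lam^{p-1}\ \ (\mathrm{Re}\,\lam>0),\qquad f(\lam):=-(-\lam)^{p-1}\ \ (\mathrm{Re}\,\lam<0),$$
with principal powers. Let $h\ge q\ge1$ and $n_0:=2h$. For a real symmetric $n_0\times n_0$ matrix $T$ and $L\in\R^{n_0\times q}$ of rank $q$, put
\begin{equation}\label{data}
X_0:=I-L(L^TL)^{-1}L^T,\qquad B_0:=TX_0 .
\end{equation}
The real symmetric solutions of $AX_0=B_0$ are the matrices $T+LZL^T$ with $Z$ real symmetric. We take $(T,L)$ near $(J,L_0)$, where
$$J:=\diag(I_h,-I_h),\qquad L_0:=\mat{I_q&0&I_q&0}^T,$$
and the two zero blocks have size $q\times(h-q)$.

\begin{lemma}\label{lem:local}
There is an open ball $\Omega$ of pairs $(T,L)$, centered at $(J,L_0)$, on which $\np{T+LZL^T}$ has a unique real symmetric minimizer $Z=Z(T,L)$. The minimizer and the minimum $\sigma=\sigma(T,L)$ are real-analytic on $\Omega$. The matrix $A=T+LZL^T$ has $h$ positive and $h$ negative eigenvalues, and
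\begin{equation}\label{opt}
L^Tf(A)L=0 .
\end{equation}
If $\kk\subset\C$ is a field and the function $\sigma$ is algebraic over the rational function field $\kk(T,L)$, then the entries of $Z$ lie in $\kk(T,L,\sigma)$.
\end{lemma}

Fields of functions are taken inside the fraction field of the ring of complex-valued real-analytic functions on $\Omega$.

\vone
\pf On the nonsingular real symmetric matrices, $\np{A}^p/p$ is analytic with gradient $f(A)$. So (\ref{opt}) says that $Z$ is a critical point. It holds at $(T,L,Z)=(J,L_0,0)$. Since $f'(\pm1)=p-1$ and $(f(1)-f(-1))/2=1$, the second derivative at $J$ in a symmetric direction with $h\times h$ blocks $E_{ij}$ is
$$(p-1)\left(\|E_{11}\|_F^2+\|E_{22}\|_F^2\right)+2\|E_{12}\|_F^2 .$$
In the direction $L_0EL_0^T$ this is at least $2\|E\|_F^2$. The implicit function theorem gives an analytic family of strict local minimizers. By convexity they are the unique global minimizers.

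As $Z$ is critical, the gradient of $\sigma$ with respect to $T$ is $W:=\sigma^{1-p}f(A)$. If $\sigma$ is algebraic, differentiating its minimal polynomial shows that the entries of $W$ lie in $\kk(T,L,\sigma)$. The matrix $W$ is invertible, $WA=AW$ and $L^TWL=0$. Hence $L^TWT=L^TTW+L^TLZL^TW$, and therefore
$$Z=(L^TL)^{-1}L^T(WTW^{-1}-T)L(L^TL)^{-1}. \qquad\blacksquare$$

The next lemma lets us leave the real domain.

\begin{lemma}\label{lem:cont}
Let $h>q$, and let a complex polynomial $P(T,L,Z)$ vanish on the graph of $Z(T,L)$ over $\Omega$. Then $P$ vanishes at every complex triple $(T,L,Z)$ such that $T$ and $Z$ are symmetric, $\rank(L)=q$, the matrix $A=T+LZL^T$ has $h$ eigenvalues in each of the open left and right half-planes, and (\ref{opt}) holds.
\end{lemma}

\pf Consider the tuples $(O,Q,S,Z)$ of complex matrices with $O^TO=I$, $Q^TJQ=J$, $\det O=\det Q=1$, $S$ diagonal and $Z$ symmetric. They form a connected complex manifold, since both groups involved are isomorphic to $\mathrm{SO}_{n_0}(\C)$. Put
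\begin{equation}\label{param}
A=OJe^SO^T,\qquad L=Oe^{-(p-1)S/2}QL_0,\qquad T=A-LZL^T .
\end{equation}
If $|\mathrm{Im}\,S_{jj}|<\pi/2$ for all $j$, then $f(A)=OJe^{(p-1)S}O^T$, so $L^Tf(A)L=L_0^TJL_0=0$. For real tuples near $(I,I,0,0)$ we thus have $(T,L)\in\Omega$ and, by convexity, $Z=Z(T,L)$. In exponential coordinates these tuples fill a real neighborhood of the origin. By the identity theorem, $P$ vanishes on all triples of the form (\ref{param}).

Now take a triple as in the statement, and suppose first that $A$ has distinct eigenvalues. A complex symmetric matrix with distinct eigenvalues is diagonalized by a complex orthogonal matrix. So $A=OJe^SO^T$ with $O^TO=I$, $\det O=1$ and $|\mathrm{Im}\,S_{jj}|<\pi/2$. The matrix $L':=e^{(p-1)S/2}O^TL$ has rank $q$ and satisfies $L'^TJL'=0$. By Witt's extension theorem, $L'=QL_0$ with $Q^TJQ=J$. The last row of $L_0$ is zero, so we may change the sign of the last column of $Q$ to get $\det Q=1$. Thus the triple has the form (\ref{param}).

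In general $f(A)L$ has rank $q$, so the map $L\mapsto L^Tf(A)L$ into the symmetric matrices has surjective derivative at $L$. Take symmetric $A_j\to A$ with distinct eigenvalues. By the implicit function theorem there are $L_j\to L$ with $L_j^Tf(A_j)L_j=0$. Then $P(A_j-L_jZL_j^T,L_j,Z)=0$ for large $j$, and we pass to the limit. \eproof

For a scalar or matrix function $\varphi$, define
$$\Lambda(\varphi):=\frac1{2\pi i}\oint_\Gamma f(\lam)\varphi(\lam)\,d\lam,$$
where $\Gamma$ consists of the two positively oriented circles $|\lam\mp1|=1/2$. The following computation is where the value $p=2$ is singled out.

\begin{lemma}\label{lem:res}
Let $\gamma:=p/2-1$, $\kappa:=\gamma(\gamma+1)(\gamma+2)$ and $b^2=-\gamma(\gamma+2)/6$. Put
$$x:=\frac1{\lam^2-1},\qquad g:=x^2-\gamma x+b\lam x,\qquad w:=\lam\Big(x^2-\frac\gamma2x\Big).$$
Then $\Lambda(x)=1$, $\Lambda(g)=\Lambda(w)=\Lambda(g^2)=\Lambda(gw)=0$, and
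$$\Lambda(w^2)=-\frac{\kappa}{12},\qquad\Lambda(g^3)=\frac{\kappa(\gamma^2+2\gamma+2)}{20}.$$
The last two numbers are nonzero if $p\ne2$.
\end{lemma}

\pf Near $\pm1$ we have $f(\lam)=\lam(\lam^2)^\gamma$. For an odd polynomial expression $\varphi$ in $\lam$ and $x$, the two residues cancel and $\Lambda(\varphi)=0$. The substitution $\mu=\lam^2$ gives, for $j\ge0$,
$$\Lambda(x^{j+1})=\binom\gamma j,\qquad\Lambda(\lam^2x^{j+1})=\binom{\gamma+1}j .$$
Write $\alpha:=x^2-\gamma x$. Then $\Lambda(g)=\Lambda(\alpha)=0$, $\Lambda(w)=0$, and
\begin{align*}
\Lambda(g^2)&=\tbinom\gamma3-2\gamma\tbinom\gamma2+\gamma^3+b^2(\gamma+1)=\kappa/6-\kappa/6=0,\\
\Lambda(gw)&=b\left(\tbinom{\gamma+1}2-\tfrac\gamma2(\gamma+1)\right)=0,\\
\Lambda(w^2)&=\tbinom{\gamma+1}3-\gamma\tbinom{\gamma+1}2+\tfrac{\gamma^2}4(\gamma+1)=-\kappa/12,\\
\Lambda(\alpha^3)&=\tbinom\gamma5-3\gamma\tbinom\gamma4+3\gamma^2\tbinom\gamma3-\gamma^3\tbinom\gamma2=-\kappa(\gamma-1)(7\gamma+6)/60,\\
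3b^2\Lambda(\lam^2x^2\alpha)&=3b^2\left(\tbinom{\gamma+1}3-\gamma\tbinom{\gamma+1}2\right)=\kappa\gamma(2\gamma+1)/12 .
\end{align*}
The sum of the last two lines is $\Lambda(g^3)$. Finally, $\kappa=(p-2)p(p+2)/8$ and $\gamma^2+2\gamma+2>0$. \eproof

We shall use $g$ and $w$ to degenerate (\ref{opt}) to a quadratic matrix equation. We first prove the lower bound for that equation.

\begin{lemma}\label{lem:quad}
Let $m\ge2$ and $q=15m+10$. Let $R,Y\in\C^{q\times q}$ be symmetric and generic over a countable field $\kk\subset\C$, and put
\begin{equation}\label{quad}
C:=Y^2+RYR .
\end{equation}
If $Y$ is $d$-solvable over $\kk(R,C)$, then $d\ge N_m$.
\end{lemma}

\pf Note that $q=5\nu$. Choose symmetric matrices $H_1,\ldots,H_4$ of size $\nu$ and $\Delta_1,\Delta_2$ of size $q$ that together are generic over $\kk$. Index blocks by $0,\ldots,4$, let $c_a:=a+1$, and put
$$D:=\diag(c_0I_\nu,\ldots,c_4I_\nu),\qquad
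\hat R:=\mat{0&I&I&I&I\\ I&H_1&0&0&0\\ I&0&H_2&0&0\\ I&0&0&H_3&0\\ I&0&0&0&H_4},$$
$$R_\ep:=\ep\hat R+\ep^2\Delta_1,\qquad C_\ep:=D^2+\ep^2\hat RD\hat R+\ep^3\Delta_2 .$$
The symmetric solutions of $Z^2+R_\ep ZR_\ep=C_\ep$ are the critical points of $\tr\big(\frac13Z^3+\frac12(R_\ep Z)^2-C_\ep Z\big)$. Up to a term independent of $Z$, this polynomial is $\Phi+\ep^2\Psi+O(\ep^3)$, where
$$\Phi(Z):=\tr\Big(\frac13Z^3-D^2Z\Big),\qquad\Psi(Z):=\frac12\tr\Big(\big(\hat R(Z-D)\big)^2\Big).$$

{\bf The critical manifold of $\Phi$.} Let $\cM$ be the set of matrices $D(I-2\,\diag(\Pi_0,\ldots,\Pi_4))$, where the $\Pi_a$ are complex symmetric idempotents, $\Pi_0$ has rank $\nu-m$, and the others have rank $m$. A symmetric idempotent is determined by its range, which can be any subspace on which $x^Ty$ is nondegenerate. So $\cM$ is a complex manifold of dimension $5m(\nu-m)$, identified with an open subset of a product of five Grassmannians.

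Each $Z\in\cM$ satisfies $Z^2=D^2$ and is therefore a critical point of $\Phi$. The Hessian there is $E\mapsto ZE+EZ$, acting on symmetric $E$. Diagonalize $Z$ by a complex orthogonal matrix. Two eigenvalues sum to zero only if they are $c_a$ and $-c_a$ for the same $a$. Hence the kernel of the Hessian has dimension $5m(\nu-m)$, and it equals the tangent space of $\cM$.

{\bf A critical point of $\Psi$ on $\cM$.} Locally $\Pi_a=V_aV_a^T$, with $V_a$ holomorphic on $\cM$ and $V_a^TV_a=I$. On $\cM$ we have
$$\Psi=2\sum_{a,b}c_ac_b\,\tr(\hat R_{ab}\Pi_b\hat R_{ba}\Pi_a),$$
and each trace is the sum of the squares of the entries of $V_a^T\hat R_{ab}V_b$. Thus $\Psi|_\cM=\sum_j\beta_j\xi_j^2$ with constants $\beta_j>0$, where the $\xi_j$ are
\begin{enumerate}
\item[(i)] the entries of $V_0^TV_a$, for $a=1,\ldots,4$;
\item[(ii)] the entries on and above the diagonal of $V_a^TH_aV_a$, for $a=1,\ldots,4$.
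\end{enumerate}
There are $4m(\nu-m)+2m(m+1)=\dim\cM$ of them.

Fix a solution $V$ of (\ref{fano}), and let $\Pi:=V(V^TV)^{-1}V^T$. Let $Z_0\in\cM$ be given by $\Pi_0=I-\Pi$ and $\Pi_1=\cdots=\Pi_4=\Pi$. All $\xi_j$ vanish at $Z_0$, and their differentials there are independent. Indeed, for fixed $V_0$ the entries of $V_0^TV_a$ are local coordinates on the $a$-th Grassmannian. So the functions (i) have independent differentials and cut out the submanifold $\Pi_1=\cdots=\Pi_4=I-\Pi_0$. On this submanifold the functions (ii) are the equations (\ref{fano}), whose Jacobian is nonsingular by Theorem~\ref{thm:fano}. Hence $Z_0$ is a nondegenerate critical point of $\Psi|_\cM$.

{\bf Perturbation.} We apply the usual Lyapunov--Schmidt reduction. Take holomorphic coordinates $(s,t)$ on the symmetric matrices, centered at $Z_0$, in which $\cM=\{t=0\}$. Then $\Phi=\mathrm{const}+\frac12t^TK(s)t+O(|t|^3)$, with $K(0)$ invertible. Substitute $t=\ep^2\tau$ in the critical point equations and divide them by $\ep^2$. This gives the holomorphic system
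$$\partial_s\Psi(s,0)+O(\ep)=0,\qquad K(s)\tau+\partial_t\Psi(s,0)+O(\ep)=0 .$$
For $\ep=0$ it has the solution $s=0$, $\tau=-K(0)^{-1}\partial_t\Psi(0,0)$. The Jacobian there is block triangular with invertible diagonal blocks. So there is a holomorphic symmetric $Z_\ep$, equal to $Z_0$ at $\ep=0$, with $Z_\ep^2+R_\ep Z_\ep R_\ep=C_\ep$.

{\bf The Galois group.} Regard these matrices as power series in $\ep$. Because of the terms $\Delta_1$ and $\Delta_2$, the pair $(R_\ep,C_\ep)$ is generic over $\kk$. Its entries are polynomials in those of $(R_\ep,Z_\ep)$. Comparing transcendence degrees shows that $(R_\ep,Z_\ep)$ is generic too. Hence there is a $\kk$-isomorphism of fields taking $(R,Y,C)$ to $(R_\ep,Z_\ep,C_\ep)$.

By hypothesis, $Z_\ep$ is then $d$-solvable over $F(\ep)$, where $F:=\kk(\Delta_1,\Delta_2)(H_1,\ldots,H_4)$. By Lemma~\ref{lem:field}(b), $Z_0$ is $d$-solvable over $F$, and so is $\Pi$. By Theorem~\ref{thm:fano}, the Galois group over $F$ of the $N_m$ solutions of (\ref{fano}) contains the alternating group $\mathfrak A$. Lemma~\ref{lem:field}(a) gives a chain of subgroups $\cG_j$, with indices at most $d$, whose last member fixes $\mathrm{Range}(V)$. For some $j$, therefore, $\cG_j$ contains $\mathfrak A$ and $\cG_{j+1}$ does not. Then $\mathfrak A\cap\cG_{j+1}$ is a proper subgroup of $\mathfrak A$ of index at most $d$. Since $N_m\ge5$, every proper subgroup of $\mathfrak A$ has index at least $N_m$. \eproof

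The next result gives the lower bounds for the functions of Lemma~\ref{lem:local}.

\begin{theorem}\label{thm:generic}
Let $\kk\subset\C$ be a countable field and $1\le p<\infty$.
\begin{enumerate}
\item[\rm(a)] Let $p\ne2$, $m\ge2$, $q=15m+10$ and $h=2q$. If $d<N_m$, then neither $Z$ nor $\sigma$ is $d$-solvable over $\kk(T,L)$.
\item[\rm(b)] Let $p$ be irrational and $h=q=1$. Then $Z$ and $\sigma$ are transcendental over $\kk(T,L)$.
\end{enumerate}
The same statements hold for the values of $T,L,Z,\sigma$ at almost every point of $\Omega$.
\end{theorem}

\pf We may enlarge $\kk$ so that it is algebraically closed and contains $p$. By the last assertion of Lemma~\ref{lem:local}, it suffices to treat $Z$.

(a) Suppose that $Z$ is $d$-solvable over $\kk(T,L)$. Choose symmetric $R,Y\in\C^{q\times q}$, a symmetric $\Delta_1\in\C^{4q\times4q}$ and $\Delta_2\in\C^{4q\times q}$ that together are generic over $\kk$. Define $C$ by (\ref{quad}). Multiply the functions $g$ and $w$ of Lemma~\ref{lem:res} by nonzero constants from $\kk$ so that $\Lambda(g^3)=\Lambda(w^2)=1$, and put
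$$G(\lam):=g(\lam)I+\ep\,w(\lam)R-\ep^4x(\lam)C=\sum_\pm\left(\frac{G_1^\pm}{\lam\mp1}+\frac{G_2^\pm}{(\lam\mp1)^2}\right).$$

We construct data that realize $G$ as a transfer function. The matrices $G_1^\pm$ and $G_2^\pm$ are symmetric and polynomial in $\ep$. At $\ep=0$, each $G_2^\pm$ is a nonzero multiple of $I$, because $g$ has double poles at $\pm1$. The binomial series gives symmetric invertible square roots $P_\pm$ of $G_2^\pm$, holomorphic near $\ep=0$. Let $a:=[1\ \ i]^T/\sqrt2$, so that $a^Ta=\bar a^T\bar a=0$ and $a^T\bar a=1$. Put
$$T_\pm:=\pm I_{2q}+aa^T\otimes I_q,\qquad L_\pm:=\bar a\otimes P_\pm+\tfrac12\,a\otimes P_\pm^{-1}G_1^\pm .$$
Then $L_\pm^TL_\pm=G_1^\pm$, $L_\pm^T(aa^T\otimes I)L_\pm=G_2^\pm$ and $(aa^T)^2=0$. Consequently
$$\hat L^T(\lam I-\hat T)^{-1}\hat L=G(\lam),\qquad\mbox{where }\ \hat T:=\diag(T_+,T_-),\quad\hat L:=\mat{L_+\\L_-}.$$
The Taylor coefficients of $\hat L$ in $\ep$ have entries in $\kk(R,C)$. Let $\hat L_4$ be its Taylor polynomial of degree four, and put
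$$T_\ep:=\hat T+\ep^5\Delta_1,\qquad L_\ep:=\hat L_4+\ep^5\Delta_2 .$$
As a pair of matrices over $\C[[\ep]]$, $(T_\ep,L_\ep)$ is generic over $\kk$. Uniformly on $\Gamma$ we have
$$\tilde G(\lam):=L_\ep^T(\lam I-T_\ep)^{-1}L_\ep=G(\lam)+O(\ep^5).$$

Now let $A:=T_\ep+\ep^2L_\ep Y'L_\ep^T$, where $Y'$ is symmetric and near $Y$. For small $\ep$, the matrix $L_\ep$ has rank $q$, and $A$ has $2q$ eigenvalues inside each circle of $\Gamma$. The Neumann series of the resolvent gives
$$L_\ep^Tf(A)L_\ep=\Lambda(\tilde G)+\ep^2\Lambda(\tilde GY'\tilde G)+\ep^4\Lambda(\tilde GY'\tilde GY'\tilde G)+O(\ep^6).$$
By Lemma~\ref{lem:res},
\begin{align*}
\Lambda(\tilde G)&=-\ep^4C+O(\ep^5),\\
\Lambda(\tilde GY'\tilde G)&=\Lambda(g^2)Y'+\ep\Lambda(gw)(RY'+Y'R)+\ep^2\Lambda(w^2)RY'R+O(\ep^4)\\
&=\ep^2RY'R+O(\ep^4),\\
\Lambda(\tilde GY'\tilde GY'\tilde G)&=Y'^2+O(\ep).
\end{align*}
Hence $\ep^{-4}L_\ep^Tf(A)L_\ep$ is holomorphic in $(\ep,Y')$, and
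$$\ep^{-4}L_\ep^Tf(A)L_\ep=Y'^2+RY'R-C+O(\ep).$$
The map $E\mapsto YE+EY+RER$ is invertible on the symmetric matrices, since its determinant is a polynomial over $\Q$ in the generic pair $(R,Y)$ and is nonzero at $(0,I)$. So there is a holomorphic symmetric $Y_\ep$ with $Y_0=Y$ such that $(T_\ep,L_\ep,\ep^2Y_\ep)$ satisfies (\ref{opt}).

By Lemma~\ref{lem:cont}, the substitution $(T,L,Z)\mapsto(T_\ep,L_\ep,\ep^2Y_\ep)$ defines a homomorphism from the ring of functions $\kk[T,L,Z]$ to $\C[[\ep]]$. It is injective on $\kk[T,L]$. Since $Z$ is algebraic over $\kk(T,L)$, every nonzero element of $\kk[T,L,Z]$ divides a nonzero element of $\kk[T,L]$. So the homomorphism is injective, and it extends to the fraction field.

It follows that $Y_\ep$ is $d$-solvable over $\kk'(R,C)(\ep)$, where $\kk':=\kk(\Delta_1,\Delta_2)$. By Lemma~\ref{lem:field}(b), $Y$ is $d$-solvable over $\kk'(R,C)$. Lemma~\ref{lem:quad}, applied over $\kk'$, gives $d\ge N_m$.

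(b) Suppose that the scalar function $Z$ is algebraic over $\kk(T,L)$. Let $\lam_1>0>\lam_2$ be the eigenvalues of $A=T+LZL^T$, with orthonormal eigenvectors $u_1,u_2$, and put $t:=-\lam_2/\lam_1$. Equation (\ref{opt}) reads
$$t^{p-1}=(u_1^TL)^2/(u_2^TL)^2 .$$
So $t$ and $t^{p-1}$ are both algebraic over $\kk(T,L)$. Their gradients are proportional, and by the Jacobian criterion they are algebraically dependent over $\kk$.

The function $t$ takes every value $\tau$ near $1$, since $Z=0$ for $T=\diag(1,-\tau)$ and $L=[\tau^{(p-1)/2}\ \ 1]^T$. Hence the powers $\tau^{i+j(p-1)}$, with integers $i,j\ge0$, are linearly dependent on an interval. This is impossible, because the exponents are distinct.

Finally, the ring of functions $\kk[T,L,Z,\sigma]$ is countable, and each of its nonzero members vanishes only on a null set. At almost every point of $\Omega$, evaluation is therefore injective and extends to an isomorphism of fields. This proves the last statement. \eproof

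We can now state the lower bound for Problem-I.

\begin{theorem}\label{thm:main}
Let $\S\in\{\J,\L\}$, $r\le n$ and $1\le p<\infty$, $p\ne2$.
\begin{enumerate}
\item[\rm(a)] If $m\ge2$ and $\theta(60m+40)\le r$, then every formula in rank $r$ for the optimal norm, or for an optimal solution, has order
$$d\ \ge\ N_m\ \ge\ 2^{m^2/4}.$$
In particular, for fixed rational $p$ the least order of either kind of formula is $2^{\Theta(r^2)}$ as $r\to\infty$, uniformly in $n\ge r$ and in $\S$.
\item[\rm(b)] If $p$ is irrational and $r\ge2\theta$, then neither the optimal norm nor an optimal solution has a formula of any order in rank $r$.
\end{enumerate}
The lower bounds remain valid for formulas that are only required to work when $\rho^\S(X,B)=0$.
\end{theorem}

\pf Suppose that there is a formula of order $d$, with $d<N_m$ in case (a). Enlarge its field $\kk$ so that it is closed under conjugation and contains $i$, $2^{1/p}$ and the entries of $M$. Choose a point $(T,L)\in\Omega$ at which the corresponding part of Theorem~\ref{thm:generic} holds. Here $n_0=60m+40$ in case (a) and $n_0=2$ in case (b).

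Define $X_0,B_0$ by (\ref{data}), and $X,B$ by Lemma~\ref{lem:embed}. Then $\rank(X)\le\theta n_0\le r$, $\rho^\S(X,B)=0$ and $\kk(X,B,\bar X,\bar B)\subset\kk(T,L)$. If the optimal norm is $d$-solvable over $\kk(T,L)$, then so is $\sigma(T,L)$. If an optimal solution $A_o$ is $d$-solvable over this field, then so is $\bar A_o$, because the field is closed under conjugation. By Lemma~\ref{lem:embed}, the same then holds for $A_0=T+LZ(T,L)L^T$, and hence for $Z(T,L)$. Both conclusions contradict Theorem~\ref{thm:generic}. The remaining assertions follow from Lemma~\ref{lem:count} and Theorem~\ref{thm:upper}. \eproof

\begin{remark}
The hard instances are not degenerate. For a given formula they comprise almost all of $\Omega$, and on $\Omega$ the problem is convex with a unique minimizer and a positive definite Hessian there. The theorem concerns exact formulas and is no obstacle to iterative approximation. We have not optimized the constants, and for rational $p$ we make no lower bound claim when $r<160\,\theta$.
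\end{remark}

We close with the special case of real symmetric matrices and rational $p$, where the obstruction already occurs for integer data.

\begin{corollary}\label{cor:int}
Let $p\ge1$ be rational, $p\ne2$, and let $m\ge2$ and $n=60m+40$. Let $\S$ be the class of real symmetric $n\times n$ matrices. There are integer $n\times n$ matrices $X$ and $B$ such that $\rho^\S(X,B)=0$, the optimal solution $A_o$ is unique, and neither $A_o$ nor $\sigma_p^\S(X,B)$ is $d$-solvable over $\Q$ for any $d<N_m$.
\end{corollary}

\pf Take $q=15m+10$, $h=2q$ and $d=N_m-1$. Apply Theorem~\ref{thm:upper} at a point of $\Omega$ where evaluation is injective on $\Q[T,L,Z,\sigma]$. It shows that the functions $\sigma$ and $Z$ are algebraic over $\Q(T,L)$. By Theorem~\ref{thm:generic}, $\sigma$ and some entry $z$ of $Z$ are not $d$-solvable over this field.

By Hilbert's irreducibility theorem \cite[Chapter 3]{Ser}, the rational points at which the minimal polynomials of $\sigma$ and $z$ keep their Galois groups, as permutation groups, are dense in the real parameter space. Choose such a point in $\Omega$. By Lemma~\ref{lem:field}(a), the values of $\sigma$ and $z$ there are not $d$-solvable over $\Q$. Now multiply the matrices $X_0$ and $B_0$ in (\ref{data}) by a common denominator. \eproof

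\noindent{\bf Conclusion.} For the Jordan and Lie algebras of unitary orthosymmetric scalar products, the Frobenius and spectral norms are the only Schatten norms for which the SILSP has formulas of order polynomial in the rank bound $r$. For every other rational $p$, equations of degree $2^{\Theta(r^2)}$ are sufficient (Theorem~\ref{thm:upper}) and, for large $r$, necessary (Theorem~\ref{thm:main}). For irrational $p$ and $r\ge4$, polynomial equations do not suffice at all.

\end{document}
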